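# Robust Lipschitz Bandits with Movement Costs via Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

In a corrupted Lipschitz bandit, a weak adversary must attack before it sees the current arm, whereas a strong adversary attacks afterwards. The agent profits from this difference only by moving unpredictably through the metric space. In this paper, we ask what happens when that movement has to be paid for. On every compact metric space of unit diameter, we determine the minimax regret plus movement cost under the weak adversary, up to logarithmic factors. The answer is a facility location problem whose opening cost is the corruption budget $C$: a primal solution gives the algorithm, and a dual solution gives the lower bound. For zooming dimension $z>0$, horizon $T$ and unit price of movement, the rate is
$$T^{\frac{z+1}{z+2}}+C^{\frac{1}{z^2+3z+1}}\,T^{\frac{z^2+2z}{z^2+3z+1}}+C .$$
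The middle term disappears if movement is free or the adversary is oblivious. When $C$ is unknown, we characterize the trade-off between uncorrupted and corrupted performance, and one algorithm attains it for all budgets at once.

## 1 Introduction

Lipschitz bandits [5, 12] model sequential decisions, such as choosing a price or a hyperparameter, in which nearby arms have similar rewards. Since feedback in such tasks can be manipulated, Kang, Hsieh and Lee [11] studied them under corruptions with a total budget $C$. They distinguish a *strong* adversary, which sees the current arm, from a *weak* one, which does not. For zooming dimension $z$ and known $C$, they show that the strong adversary costs an extra $C^{1/(z+1)}T^{z/(z+1)}$. Their lower bound for the weak adversary is only $\Omega(C)$.

Defenses against the weak adversary rely on fresh randomization in every round [9, 11, 16], so consecutive arms may be far apart. Yet large changes to a price or a machine setting are themselves costly. An agent that economizes on movement becomes predictable, because the weak adversary does see the previous arm. This raises a question that, to our knowledge, has not been asked: *how much weaker is the weak adversary when the agent pays $\lambda$ per unit of distance?* Without corruption, a unit price of movement does not change the minimax rate on $[0,1]^d$ [13]. With corruption, we show that it does.

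**Table 1.** Regret plus movement cost, up to logarithmic factors. Here $Z=T^{\frac{z+1}{z+2}}$, $q=z^2+3z+1$, and $R\ge Z$ is the cost tolerated without corruption.

| Algorithm | Bound | $\lambda$ | $C$ | Adversary |
|---|---|---|---|---|
| Robust Zooming [11] | $Z+C^{\frac1{z+1}}T^{\frac z{z+1}}$ | 0 | Known | Strong |
| RMEL [11] | $(1+C^{\frac1{z+2}})Z$ | 0 | Unknown | Weak |
| Hub Elimination | $Z+C+C^{\frac1q}T^{\frac{z(z+2)}q}$ | 1 | Known | Weak |
| Scouted Hub Elimination | $R+C+TR^{-\frac1{z+2}}\min\{1,C/R\}^{\frac1{z(z+2)}}$ | 1 | Unknown | Weak |
| Shuffled Elimination | $Z+C$ | 1 | Known | Oblivious |

We make three contributions. (1) For known $C$, we propose Hub Elimination, which waits at a few hubs and probes nearby arms at random times. We prove a matching lower bound on every compact metric space of unit diameter. As $\lambda$ grows, the corruption term rises continuously from $C$ to the strong-adversary rate of [11]. (2) For unknown $C$, we add a scout that makes rare long jumps. The resulting algorithm attains the optimal trade-off between uncorrupted and corrupted cost, and this trade-off shows that not knowing $C$ has a polynomial price. (3) We show that an oblivious adversary costs only an additive $\tilde O(C)$, so the new term is caused by prediction. Table 1 summarizes the bounds.

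## 2 Related Work

**Lipschitz Bandit.** Adaptive discretization attains regret $\tilde O(T^{(z+1)/(z+2)})$ [5, 12]. Our algorithms use its phased elimination form, as in [8]. Recent work treats instance-dependent bounds [18] and constraints on memory and batches [17].

**Bandit with Movement Costs.** Switching costs raise the adversarial minimax regret to order $T^{2/3}$, up to logarithmic factors [7]. Koren, Livni and Mansour [13] characterize metric movement costs against an oblivious adversary. For Lipschitz losses in dimension $d\ge1$ they obtain $\tilde O(T^{(d+1)/(d+2)})$. Stochastic problems with movement costs are studied in [6], and best-of-both-worlds guarantees with switching costs in [2, 19]. An unrestricted adaptive adversary is known to defeat agents that rarely switch [1]. These results do not cover an adaptive adversary with a corruption budget.

**Robust Bandit to Adversarial Corruptions.** The weak model is due to Lykouris, Mirrokni and Paes Leme [16]. From Gupta, Koren and Talwar [9] we take three ideas: estimating by random probes, lengthening phases when $C$ is known, and trusting only the previous epoch when it is not. For linear bandits, see [4] for the strong adversary and [15] for the gap between the two models. The closest work is [11], whose model we adopt. Lower bounds for unknown budgets in [4, 11] hide a good region by corrupting every pull in it, which a weak adversary cannot afford. Our lower bound instead uses the primal-dual argument of Jain and Vazirani [10]. The connection between that argument and corrupted bandits appears to be new.

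## 3 Preliminaries

Let $(\mathcal X,D)$ be a compact metric space of diameter $1$, with closed balls $\mathcal B(x,r)$. The unknown reward function $\mu:\mathcal X\to[0,1]$ is $1$-Lipschitz. Fix a maximizer $x_*$ and let $\Delta(x)=\mu(x_*)-\mu(x)$. There are $T\ge2$ rounds, each with three steps.

1. Noise $\eta_t(x)$ is drawn for every arm. Given the past, each value is centered and $1$-sub-Gaussian.
2. The weak adversary, knowing $\mu$, the algorithm, the past and the noise, chooses $c_t:\mathcal X\to[-1,1]$.
3. The agent draws $x_t$ with fresh randomness and observes $y_t=\mu(x_t)+\eta_t(x_t)+c_t(x_t)$.

The adversary has budget $C$ if $\sum_t\|c_t\|_\infty\le C$ almost surely. It is *oblivious* if all $c_t$ are fixed in advance. For a known price $\lambda\ge0$, the agent minimizes
$$\mathrm{Cost}_T=\sum_{t=1}^T\Delta(x_t)+\lambda\sum_{t=2}^TD(x_{t-1},x_t).$$
The first sum is the regret.

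As in [11], the zooming number at scale $r$ is the least number of balls of radius $r/16$ that cover $\{\Delta\le r\}$. For $z>0$, let $\mathcal Z(z,\alpha)$ be the class of reward functions whose zooming number is at most $\alpha r^{-z}$ for all $r\in(0,1]$. The *cube class* is $\mathcal Z(z,96^d)$ on $([0,1]^d,\|\cdot\|_\infty)$, for any real $0<z\le d$. Implied constants depend only on $z,\alpha,d$, and are absolute in statements that do not involve these.

We now define the complexity measure. An *$\epsilon$-packing* is a set whose pairwise distances exceed $\epsilon$. A maximal $\epsilon$-packing of a set covers that set with balls of radius $\epsilon$. For an $\epsilon$-packing $A$ with a *root* $o\in A$, put
$$K_\epsilon(A,H)=\frac{\lambda}{\epsilon^2}\sum_{a\in A}D(a,H),\qquad F_\epsilon(A,o)=\frac{|A|}{\epsilon}+\min_{o\in H\subseteq A}\Big\{C(|H|-1)+K_\epsilon(A,H)\Big\}.$$
The term $|A|/\epsilon$ is the usual cost of exploration. The minimum is an uncapacitated facility location problem in which the root is free and every other facility costs $C$.

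Call $(A,o)$ *near-optimal* if $\Delta(a)\le8\epsilon$ for all $a\in A\setminus\{o\}$. For $R\ge1$, the *critical scale* is
$$\epsilon_\mu(R,C)=\sup\{\epsilon\in(0,1]:F_\epsilon(A,o)>R\text{ for some near-optimal rooted $\epsilon$-packing}\}.$$
Define $\epsilon_{\mathcal X}(R,C)\ge\epsilon_\mu(R,C)$ in the same way, using all rooted packings. Finally, let
$$\rho=\min\{1,C/R\}^{1/z},\qquad e_z(R,C)=R^{-\frac1{z+1}}+\min\Big\{\rho,\ (\lambda\rho/R)^{\frac1{z+2}}\Big\}.$$

**Lemma 3.1.** *If $\mu\in\mathcal Z(z,\alpha)$, then $\epsilon_\mu(R,C)=O(e_z(R,C))$.*

For a failure probability $\delta\in(0,1)$, we write
$$L=\lceil768\ln(8T^2/\delta)\rceil,\quad J=\lceil\log_2(2T)\rceil,\quad \epsilon_m=2^{-m},\quad n_m=L/\epsilon_m^2 .$$
All proofs are in the Appendix.

## 4 Robust Lipschitz Bandit with Known Budgets

Suppose the agent waits at a hub for $\tau$ rounds and probes nearby arms at random times. The adversary cannot tell which rounds are probes, so it biases each estimate by only $O(C/\tau)$. Accuracy $\epsilon$ therefore takes $\tau\approx C/\epsilon$ rounds. At an $O(\epsilon)$-optimal hub this costs regret $O(C)$, however many arms the hub serves. Each arm also needs about $\epsilon^{-2}$ round trips from its hub. These are the opening and connection costs in $F_\epsilon$.

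> **Algorithm 1: Hub Elimination**
>
> **Input:** an initial set $\mathcal X_1\subseteq\mathcal X$ and a hub rule. For phases $m=1,2,\dots$:
>
> 1. *(Discretization)* Take a maximal $\epsilon_m$-packing $A_m$ of $\mathcal X_m$.
> 2. *(Hubs)* The hub rule returns a nonempty $H_m\subseteq A_m$ and a tolerance $\Gamma_m$. Split $A_m$ into clusters $G_h$, $h\in H_m$, by nearest hub.
> 3. *(Probing)* For each $h\in H_m$ in turn, play a block of
> $$\tau_h=\Big\lceil n_m|G_h|+\big(32\Gamma_m+LK_{\epsilon_m}(G_h,\{h\})\big)/\epsilon_m\Big\rceil$$
> rounds. In each round, select at most one arm to probe, each $a\in G_h$ having probability $n_m/\tau_h$, and pull it. If none is selected, pull $h$ and ignore the reward. Let $f(a)$ be the total reward from the probes of $a$, divided by $n_m$.
> 4. *(Removal)* Set $\mathcal X_{m+1}=\mathcal X_m\cap\bigcup\{\mathcal B(a,\epsilon_m):a\in A_m,\ f(a)\ge\max_{A_m}f-\frac32\epsilon_m\}$.

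For known $C$, we take $\mathcal X_1=\mathcal X$ and $\Gamma_m=C$, and let $H_m$ minimize $C|H|+K_{\epsilon_m}(A_m,H)$. The algorithm does not need the zooming dimension.

**Theorem 4.1.** *Let $C\ge1$ and $0\le\lambda\le C$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Cost}_T\le\inf_{R\ge1}\big\{28LJ(R+C)+13\,T\epsilon_\mu(R,C)\big\}.$$

No other way of moving does substantially better. The next theorem applies even to algorithms that are given $C$.

**Theorem 4.2.** *Let $\lambda,C\ge0$ and $R\ge1$, and let the noise be standard Gaussian.*

*(a) If an algorithm has expected cost at most $R/96$ on every uncorrupted instance on $\mathcal X$, then its worst-case expected regret under a weak adversary with budget $C$ is at least $T\epsilon_{\mathcal X}(R,C)/128$.*

*(b) If the hypothesis and the worst case are both restricted to the cube class, the lower bound is $\Omega(Te_z(R,C))$.*

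*(c) If $1\le C\le T$, every algorithm has worst-case expected regret at least $C/4$ in both settings.*

Part (c) is the standard bound of [9, 11]. For (a) and (b), the adversary hides a peak in exactly those rounds in which the agent's probability of pulling it exceeds $1/(C\epsilon)$. We weight the candidate peaks by dual prices of the facility location problem. Dual feasibility then bounds the weighted information that any algorithm can collect by the cost that it pays.

**Corollary 4.3.** *Let $1\le C\le T$ be known, and let $0\le\lambda\le C$. The minimax expected cost on $\mathcal X$ lies between $V/228$ and $O(V\log^2T)$, where*
$$V=C+\inf_{R\ge1}\{R+T\epsilon_{\mathcal X}(R,C)\}.$$
*On the cube class it equals, up to a factor $O(\log^2T)$,*
$$T^{\frac{z+1}{z+2}}+C+\min\Big\{\big(\lambda^zC\,T^{z(z+2)}\big)^{\frac1{z^2+3z+1}},\ C^{\frac1{z+1}}T^{\frac z{z+1}}\Big\}.\tag{1}$$
*The upper bound in (1) holds for $\mathcal Z(z,\alpha)$ on every $\mathcal X$.*

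At $\lambda=0$ the corruption term is additive. Once $\lambda\ge C(C/T)^{1/(z+1)}$, the weak adversary forces the full strong-adversary rate of [11].

At $\lambda=1$, the first entry of the minimum is a weighted geometric mean of the second entry and $T^{(z+1)/(z+2)}$. Hence (1) reduces to the rate in the abstract, whose middle term dominates when $T^{1/(z+2)}\ll C\ll T^{(z+2)/(z+3)}$. This term requires an adversary that watches the agent.

**Theorem 4.4.** *Let $\lambda\le1$ and $\mu\in\mathcal Z(z,\alpha)$. Against an oblivious adversary with known budget $C$, Shuffled Elimination (Appendix A.3) has cost $O\big(LJ(T^{\frac{z+1}{z+2}}+C)\big)$ with probability at least $1-\delta$.*

## 5 Robust Lipschitz Bandit with Unknown Budgets

The best number of hubs depends on $C$. When $C$ is unknown, the agent instead fixes a cost $R$ that it is willing to pay and tries to be as robust as $R$ permits. We assume $\lambda\le1$ in this section. Our algorithm has three components.

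**Budget-free Hubs:** We run Algorithm 1 with the rule
$$H_m=\text{a smallest nonempty }H\subseteq A_m\text{ with }K_{\epsilon_m}(A_m,H)\le R,\qquad\Gamma_m=2R/|H_m|.\tag{2}$$
This reaches the critical scale for every $C\le R$.

**Scouting:** A budget larger than $R$ can overwhelm even a single hub. A scout therefore interrupts the main run at random times to probe arms anywhere in the space. It can afford only about $R/\lambda$ probes per phase, so its resolution is coarse. However, it spreads them over a long window at no waiting cost, which makes them expensive to corrupt.

**Restarting:** Both procedures restart in epochs of doubling length. The main run is confined to the region that the previous scout retained.

> **Algorithm 2: Scouted Hub Elimination**
>
> **Input:** $R\ge1$. Set $S_0=\mathcal X$. Epoch $k=1,2,\dots$ consists of $J$ windows of $2^k$ rounds each.
>
> 1. *(Refresh)* Start a new *main run* of Algorithm 1 on $S_{k-1}$ with rule (2). Start a new *scout* with $\mathcal Y_1=\mathcal X$.
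> 2. *(Stopping)* At the start of window $m$, an active scout takes a maximal $\epsilon_m$-packing $A'_m$ of $\mathcal Y_m$. If $n_m|A'_m|>2^k$ or $\lambda|A'_m|/\epsilon_m^2>2R$, it sets $S_k=\mathcal Y_m$ and stops for the rest of the epoch.
> 3. *(Probing)* In each round, an active scout selects at most one arm to probe, each $a\in A'_m$ having probability $n_m/2^k$. If the scout does not probe, the main run plays its next round.
> 4. *(Removal)* At the end of the window, an active scout forms $f$ and $\mathcal Y_{m+1}$ from its own probes, as in Algorithm 1.

At most $J$ epochs start, and $n_J>2^J$. So in every completed epoch the scout stops and $S_k$ is defined.

**Theorem 5.1.** *Let $\lambda\le1$. For every budget $C\ge0$, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Cost}_T=O\big(LJ^2R+J^2C+T\epsilon_\mu(R,C)\big).$$

*Proof sketch:* Consider the point at which a scout stops. If it has reached the critical scale, run out of time or been misled, the region it retains is already good enough for the next epoch. Otherwise it has run out of movement above the critical scale. Then a single facility does not suffice, although the facility location value is at most $R$. This forces $C\le R$, and in that case the main run succeeds by itself. The full proof is in Appendix A.2.

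Together with Theorem 4.2, this identifies the trade-off for all budgets simultaneously.

**Corollary 5.2.** *Let $\lambda\le1$, and run Algorithm 2 with input $R$ and $\delta=1/T$.*

*(a) Let $\pi$ be any algorithm, and let $V_\pi(C)$ be its worst-case expected cost on $\mathcal X$ under budget $C$. If $V_\pi(0)\le R/96$, then Algorithm 2 has expected cost $O\big((R+V_\pi(C))\log^3T\big)$ for every $C\in[0,T]$.*

*(b) If $R\ge T^{\frac{z+1}{z+2}}$, its expected cost on $\mathcal Z(z,\alpha)$ is $\tilde O\big(R+C+T(\lambda\rho/R)^{\frac1{z+2}}\big)$. On the cube class, every algorithm with uncorrupted expected cost at most $R$ has worst-case expected regret $\Omega\big(C+T(\lambda\rho/R)^{\frac1{z+2}}\big)$ for $1\le C\le T$.*

## 6 An Example

Take $\mathcal X=[0,1]$ and $z=\lambda=1$. Up to logarithmic factors, the optimal cost for known $C$ is
$$T^{2/3}+C^{1/5}T^{3/5}+C.$$
If $C$ is unknown and the uncorrupted cost must remain $\tilde O(T^{2/3})$, the optimal cost is
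$$T^{2/3}+\min\{C^{1/3}T^{5/9},\,T^{7/9}\}+C.$$

**Table 2.** Optimal exponents of $T$ on the unit interval.

| Setting | $C=T^{1/3}$ | $C=T^{1/2}$ | $C=T^{2/3}$ | $C=T^{3/4}$ |
|---|---|---|---|---|
| Oblivious, known $C$ | 2/3 | 2/3 | 2/3 | 3/4 |
| Weak, known $C$ | 2/3 | 7/10 | 11/15 | 3/4 |
| Weak, unknown $C$ | 2/3 | 13/18 | 7/9 | 7/9 |
| Strong, known $C$, $\lambda=0$ [11] | 2/3 | 3/4 | 5/6 | 7/8 |

For known $C=T^{2/3}$, the agent resolves the interval to width about $T^{-4/15}$ from about $T^{1/15}$ hubs. Both jumping across the whole interval and sweeping it one arm at a time are polynomially worse.

## 7 Conclusion

When movement has a price, the power of the weak adversary is governed by a facility location problem on the near-optimal arms. This gives matching bounds for known and unknown budgets, and it separates the weak adversary from the oblivious one.

**Limitations:** The upper and lower bounds differ by logarithmic factors. The upper bounds assume $\lambda\le C$ for known budgets and $\lambda\le1$ for unknown ones. We have not optimized constants or running time, although any constant-factor approximation of the hubs preserves the order of Theorem 4.1. We report no experiments.

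## A Appendix

### A.1 Analysis of Theorem 4.1

A *run* is one execution of Algorithm 1 or one scout. For a scout, window $m$ counts both as phase $m$ and as a block, and its active sets are the $\mathcal Y_m$. There are at most $2T$ runs. A completed phase $m$ lasts at least $4^m$ rounds, so a run starts at most $J$ phases. A block has at least as many rounds as estimates, so a run completes at most $T$ estimates.

#### A.1.1 Useful Lemmas

We attach to each run a sequence $g_t\in[0,1]$.

- For a run of Algorithm 1, $g_t=D(x_t,h_t)$ in its own rounds, where $h_t$ is the current hub.
- For a scout, $g_t=(\Delta(x_t)+2\lambda)/3$ in the rounds in which it probes.

In all other rounds $g_t=0$. Let $\bar g_t$ be the conditional mean of $g_t$ just before that run makes its random choice in round $t$.

**Definition A.1.** The process is *clean* if the following hold.

(i) Every estimate from a completed block of length $\tau$ in phase $m$ satisfies $|f(a)-\mu(a)|\le\frac3{16}\epsilon_m+2C/\tau$.

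(ii) Every run satisfies $\sum_tg_t\le2\sum_t\bar g_t+L$.

**Lemma A.2.** *The process is clean with probability at least $1-\delta$.*

*Proof.* Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp(\sum(X_t-2\bar X_t))$ is a supermartingale. Hence
$$\mathbb P\Big(\sum X_t>2\sum\bar X_t+u\Big)\le e^{-u}.\tag{3}$$
In particular, (ii) fails for a given run with probability at most $e^{-L}$.

For (i), condition on the start of a block and fix one of its arms $a$. Write $\epsilon=\epsilon_m$, $n=n_m$ and $p=n/\tau$. Let $I_t$ indicate a probe of $a$, and let $Y_t=\mu(a)+\eta_t(a)$. For a main run we also condition on the scout's choice in each round, which is independent of the current noise and corruption.

For $|s|\le1/2$, the inequality $e^u-1\le u+u^2$ for $|u|\le1$ gives
$$\mathbb E[e^{sI_tY_t}\mid\text{past}]\le1+p\big(e^{s\mu(a)+s^2/2}-1\big)\le\exp\big(ps\mu(a)+3ps^2\big).$$
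Apply Markov's inequality to the resulting supermartingales with $s=\pm\epsilon/48$. The probability that the block completes with $|\sum I_tY_t-n\mu(a)|>n\epsilon/8$ is at most $2e^{-n\epsilon^2/768}=2e^{-L/768}$.

Next apply (3) to $X_t=I_t\|c_t\|_\infty$, conditioning also on the adversary's move. Then $\sum\bar X_t\le pC$. So $|\sum I_tc_t(a)|\le2pC+n\epsilon/16$, except with probability $e^{-n\epsilon/16}\le e^{-L/768}$. Adding the two bounds and dividing by $n$ gives (i) for this estimate.

A union bound over all runs and the first $T$ estimates of each gives failure probability at most $2T(3Te^{-L/768}+e^{-L})\le\delta$. ∎

Call a completed phase $m$ *accurate* if all its estimates have error at most $\epsilon_m/4$. In a clean process, this holds whenever all its blocks have length at least $32C/\epsilon_m$. Call a run *$\xi$-sound* if each of its active sets satisfies $\mathcal X_m\subseteq\{\Delta\le8\max(\epsilon_m,\xi)\}$.

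**Lemma A.3.** *Suppose $x_*\in\mathcal X_1$. If phases $1,\dots,m-1$ are accurate, then $x_*\in\mathcal X_m\subseteq\{\Delta\le8\epsilon_m\}$. Consequently, if all completed phases with $\epsilon_m>\xi$ are accurate, the run is $\xi$-sound.*

*Proof.* The case $m=1$ is trivial. Suppose the claim holds for $m$ and phase $m$ is accurate. Choose $a_*\in A_m$ within distance $\epsilon_m$ of $x_*$. Then $f(a_*)\ge\mu(x_*)-\frac54\epsilon_m$ and $\max f\le\mu(x_*)+\frac14\epsilon_m$. Hence $a_*$ is retained and $x_*\in\mathcal X_{m+1}$.

Every retained $a$ has $\mu(a)\ge f(a_*)-\frac74\epsilon_m\ge\mu(x_*)-3\epsilon_m$. Thus $\Delta\le4\epsilon_m=8\epsilon_{m+1}$ on $\mathcal X_{m+1}$.

For the last assertion, apply the first one up to the first index with $\epsilon_m\le\xi$. All later active sets are contained in that one. ∎

Define the *charge* of a run of Algorithm 1 as
$$Q=\sum_t\big(\Delta(x_t)+2\lambda g_t\big)+\lambda\cdot\#\{\text{completed blocks}\},$$
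where the sum is over its own rounds. Also let
$$P_m=|A_m|/\epsilon_m+\Gamma_m|H_m|+K_{\epsilon_m}(A_m,H_m).$$

**Lemma A.4.** *In a clean process, consider a $\xi$-sound run of Algorithm 1 that plays $T'$ rounds and has $\lambda\le\max\{1,\Gamma_m\}$ for all $m$. If $P_m\le P$ in every started phase with $\epsilon_m>\xi$, then $Q\le26LJP+13\xi T'+2\lambda L$.*

*Proof.* Let $T_m$ be the number of rounds played in phase $m$. The definition of $\tau_h$ gives
$$\lambda\bar g_t=LK_{\epsilon_m}(G_h,\{h\})/\tau_h\le\epsilon_m\qquad\text{and}\qquad\lambda\le\epsilon_m\tau_h .$$
By (ii), the terms of $Q$ that contain $\lambda$ total at most $5\sum_m\epsilon_mT_m+2\lambda L$. Soundness then gives
$$Q\le13\sum_m\max(\epsilon_m,\xi)T_m+2\lambda L.$$
Phases with $\epsilon_m\le\xi$ contribute at most $\xi T'$ to this sum. Each of the at most $J$ other phases contributes
$$\epsilon_mT_m\le\epsilon_m|H_m|+L|A_m|/\epsilon_m+32\Gamma_m|H_m|+LK_{\epsilon_m}(A_m,H_m)\le2LP_m .\qquad∎$$

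#### A.1.2 Proof of Theorem 4.1

The triangle inequality gives
$$D(x_{t-1},x_t)\le D(x_{t-1},h_{t-1})+D(h_{t-1},h_t)+D(h_t,x_t).\tag{4}$$
The hub changes only after a completed block, so $\mathrm{Cost}_T\le Q$.

Assume the process is clean, fix $R\ge1$, and let $\xi=\epsilon_\mu(R,C)$. Since $\Gamma_m=C$, all completed phases are accurate. By Lemma A.3, every $A_m$ is near-optimal with any root $o\in A_m$. If $\epsilon_m>\xi$, the choice of $H_m$ gives $P_m\le F_{\epsilon_m}(A_m,o)+C\le R+C$. Lemma A.4 and $\lambda\le C$ complete the proof. ∎

### A.2 Analysis of Theorem 5.1

Assume the process is clean, and put
$$\epsilon_*=\epsilon_\mu(R,C),\qquad\xi_k=\max\big\{\epsilon_*,\ 2^{1-k}\max(32C,LR)\big\}.$$
In epoch $k$, every completed scout phase with $\epsilon_m>\xi_{k+1}$ has length $2^k\ge32C/\epsilon_m$ and is accurate. By Lemma A.3, that scout is $\xi_{k+1}$-sound.

#### A.2.1 Useful Lemmas

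**Lemma A.5.** *Let $\epsilon_*<\epsilon\le1$, and let $A$ be a nonempty $\epsilon$-packing inside $\{\Delta\le8\epsilon\}$. Then $|A|/\epsilon\le R$. If $C>R$, then also $\lambda|A|/\epsilon^2\le2R$.*

*Proof.* The first claim follows from $F_\epsilon(A,o)\le R$ for any $o\in A$.

Now let $C>R$ and $u\in\mathcal X$. Choose $o\in A$ with $D(o,u)\le\epsilon$ if there is one, and $o=u$ otherwise. Then $(A\cup\{o\},o)$ is a near-optimal rooted $\epsilon$-packing. Its value is at most $R<C$, so the minimizing set is $H=\{o\}$. Since $\lambda\le1$,
$$\frac\lambda{\epsilon^2}\sum_{a\in A}D(a,u)\le\frac{|A|}\epsilon+\frac\lambda{\epsilon^2}\sum_{a\in A}D(a,o)\le R.$$
Add this inequality for two points $u,u'$ at distance $1$, and use $D(a,u)+D(a,u')\ge1$. ∎

**Lemma A.6.** *The main run of epoch $k$ is $\xi_k$-sound.*

*Proof.* For $k=1$ this holds because $\xi_1\ge1$. Let $k\ge2$, and suppose the previous scout stopped at window $m$.

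If $\epsilon_m\le\xi_k$, the soundness of that scout gives $S_{k-1}\subseteq\{\Delta\le8\xi_k\}$, which suffices.

If $\epsilon_m>\xi_k$, Lemma A.3 gives $x_*\in S_{k-1}\subseteq\{\Delta\le8\epsilon_m\}$. By Lemma A.5,
$$n_m|A'_m|\le LR/\epsilon_m<2^{k-1}.$$
So the scout stopped because $\lambda|A'_m|/\epsilon_m^2>2R$, and Lemma A.5 yields $C\le R$.

We now show by induction that each completed phase $j$ of the main run with $\epsilon_j>\epsilon_*$ is accurate. If the earlier phases are accurate, then $A_j$ is near-optimal by Lemma A.3. Hence some nonempty $H\subseteq A_j$ satisfies $C(|H|-1)+K_{\epsilon_j}(A_j,H)\le R$. Rule (2) gives $|H_j|\le|H|$, so $C|H_j|\le R+C\le2R$. Thus $\Gamma_j\ge C$, and phase $j$ is accurate. By Lemma A.3 the run is $\epsilon_*$-sound, and therefore $\xi_k$-sound. ∎

#### A.2.2 Proof of Theorem 5.1

Let $\bar T_k\le J2^k$ be the number of rounds played in epoch $k$. In scout rounds too, let $h_t$ denote the current hub of the main run, and bound $D(x_t,h_t)$ by $1$. By (4), the total cost is at most the sum over epochs of three terms:

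- the charge of the main run;
- the scout's $3\sum_tg_t$;
- one unit for the change of hub at the restart.

Consider a phase of the main run with $\epsilon_m>\xi_k$. Lemmas A.5 and A.6 and rule (2) give $P_m\le R+2R+R$. By Lemma A.4, the charge is $O(LJR+\xi_k\bar T_k)$.

In window $m$, the scout's probe probabilities sum to at most $n_m|A'_m|$. If $\epsilon_m>\xi_k$, the probed arms have gap at most $8\epsilon_m$, and $\epsilon_mn_m|A'_m|\le LR$ by Lemma A.5. In the other windows the probed arms have gap at most $8\xi_k$. The stopping rule ensures $\lambda n_m|A'_m|\le2LR$ in every window in which the scout is active. Therefore
$$3\sum_t\bar g_t\le12LJR+8\xi_k\bar T_k .$$
By (ii), the scout also contributes $O(LJR+\xi_k\bar T_k)$.

Finally, $\xi_k\bar T_k\le\epsilon_*\bar T_k+2J\max(32C,LR)$. Summing over at most $J$ epochs proves the theorem. ∎

### A.3 Additional Algorithm and Proof of Theorem 4.4

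Shuffled Elimination is Algorithm 1 on $\mathcal X_1=\mathcal X$, with steps 2 and 3 replaced by a median-of-means estimate. Phase $m$ consists of $L$ sweeps. Each sweep has $s_m$ slots of $w_m$ rounds, where
$$w_m=1024/\epsilon_m^2,\qquad s_m=|A_m|+\lceil128C/(\epsilon_mw_m)\rceil.$$
In each sweep, a fresh uniformly random injection assigns the arms of $A_m$ to slots. Each arm is played throughout its slot, and a fixed arm of $A_m$ fills the unused slots. The estimate $f(a)$ is a median of the $L$ slot averages of $a$.

Fix an arm and condition on the earlier sweeps. By Chebyshev's inequality, the average noise in its slot exceeds $\epsilon_m/8$ in absolute value with probability at most $1/16$. The slot is uniform and the corruptions are fixed, so the average absolute corruption has mean at most $C/(s_mw_m)\le\epsilon_m/128$. By Markov's inequality, it exceeds $\epsilon_m/8$ with probability at most $1/16$.

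Each slot average is thus within $\epsilon_m/4$ of $\mu(a)$ with conditional probability at least $7/8$. By the Azuma–Hoeffding inequality, the median has larger error with probability at most $e^{-2L(3/8)^2}\le\delta/T$. So with probability at least $1-\delta$, all completed phases are accurate.

The agent moves at most once per completed slot, at a cost of at most $1\le\epsilon_mw_m$. By Lemma A.3, $\mathrm{Cost}_T\le9\sum_m\epsilon_mT_m$. Moreover,
$$\epsilon_mT_m\le L\big(2048|A_m|/\epsilon_m+128C\big).$$
Splitting the phases at $\epsilon_\mu(R,0)$ gives cost $O(LJ(R+C)+T\epsilon_\mu(R,0))$. Take $R=T^{(z+1)/(z+2)}$ and apply Lemma 3.1. ∎

### A.4 Discussion on Lower Bounds

#### A.4.1 Useful Lemmas

The first lemma is the argument of Jain and Vazirani [10], with one free facility. We include its proof for completeness. Write $\ell=\lambda\epsilon^{-2}D$.

**Lemma A.7.** *For every rooted $\epsilon$-packing $(A,o)$ there are prices $v_a\ge0$, with $v_o=0$, such that*
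$$\sum_{a\in A}\big(v_a-\ell(a,b)\big)_+\le C\,\mathbf 1\{b\ne o\}\quad\text{for all }b\in A,\tag{5}$$
*and $F_\epsilon(A,o)\le|A|/\epsilon+3\sum_av_a$.*

*Proof.* Raise all prices from zero at unit speed. A point $b$ becomes *tight* at the first time $t_b$ at which (5) is an equality. In particular, $t_o=0$. Freeze $v_a$ as soon as $v_a\ge\ell(a,b)$ for some tight $b$, and call this $b$ the *witness* of $a$. This preserves (5), and $v_a$ is frozen by time $\ell(a,o)$.

Say that $a$ *contributes* to $b$ if its final price exceeds $\ell(a,b)$. A contributor $a'$ to a tight point $b$ is frozen by time $t_b$, so $v_{a'}\le t_b$. The witness $b$ of $a$ satisfies $t_b\le v_a$.

Let $H\ni o$ be a maximal set of tight points with pairwise disjoint sets of contributors. For $b\in H\setminus\{o\}$, the prices of its contributors sum to exactly $C$ plus their $\ell$-distances to $b$.

Now take any $a$ that contributes to no point of $H$, and let $b$ be its witness. If $b\in H$, then $\ell(a,H)\le v_a$. Otherwise $b$ shares a contributor $a'$ with some $b'\in H$, and
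$$\ell(a,b')\le\ell(a,b)+\ell(a',b)+\ell(a',b')\le v_a+2t_b\le3v_a.$$
Summing gives $C(|H|-1)+\sum_a\ell(a,H)\le3\sum_av_a$. ∎

Fix $\epsilon\in(0,1]$ and a rooted $\epsilon$-packing $(A,o)$ with $A^-=A\setminus\{o\}$ nonempty. The balls $B_a=\mathcal B(a,\epsilon/4)$, $a\in A$, are disjoint. For $a\in A^-$ define
$$\mu_o(x)=\tfrac12\big(1-D(x,A)\big)+\tfrac12\big(\tfrac\epsilon8-D(x,o)\big)_+,\qquad\phi_a(x)=\tfrac12\big(\tfrac\epsilon4-D(x,a)\big)_+,\qquad\mu_a=\mu_o+\phi_a .$$
The two bumps in $\mu_a$ have disjoint supports, so their sum equals their maximum and is $\frac12$-Lipschitz. Thus $\mu_o$ and all $\mu_a$ are $1$-Lipschitz with values in $[0,1]$, and each has $\Delta\ge D(\cdot,A)/2$. Under $\mu_o$, every arm outside $B_o$ has gap at least $\epsilon/16$. Under $\mu_a$, every arm inside $B_o$ has gap at least $\epsilon/16$.

**Lemma A.8.** *Suppose an algorithm has expected cost $R_0\le F_\epsilon(A,o)/96$ on the uncorrupted instance $\mu_o$. Then its expected regret is at least $\epsilon T/128$, either on that instance or on some $\mu_a$ under a weak adversary with budget $C$.*

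*Proof.* We identify the algorithm with the conditional laws of $x_t$ given $\mathcal H_{t-1}=(x_s,y_s)_{s<t}$, integrating out any private randomness. These kernels do not depend on the instance, and the adversary can compute them. Let $\mathbb P_o$ be the law of the history on the uncorrupted instance $\mu_o$. Put
$$p_t(a)=\mathbb P(x_t\in B_a\mid\mathcal H_{t-1}),\qquad\theta=\min\Big\{1,\frac1{C\epsilon}\Big\},\qquad W_a=\sum_{t=2}^T\min\{p_t(a),\theta\},$$
with $\theta=1$ if $C=0$. Let $U$ be the number of rounds spent outside $B_o$, and let $M$ be the total distance travelled. Then
$$R_0\ge\tfrac\epsilon{16}\mathbb E_oU+\lambda\mathbb E_oM.\tag{6}$$

*Step 1: some $W_a$ is small.* Fix $t\ge2$ and let $b\in A$ be nearest to $x_{t-1}$. For $x\in B_a$,
$$D(a,b)\le2D(x_{t-1},a)\le2D(x_{t-1},x)+\epsilon/2.$$
Either $a=b$ or $D(a,b)>\epsilon$. In both cases $D(a,b)\le4D(x_{t-1},x)$. Also, $b=o$ whenever $x_{t-1}\in B_o$. With the prices of Lemma A.7, we obtain
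$$\begin{aligned}\sum_{a\in A^-}v_a\min\{p_t(a),\theta\}&\le\theta\sum_{a\in A^-}\big(v_a-\ell(a,b)\big)_++\sum_{a\in A^-}\ell(a,b)\,p_t(a)\\&\le\frac1\epsilon\mathbf 1\{x_{t-1}\notin B_o\}+\frac{4\lambda}{\epsilon^2}\,\mathbb E\big[D(x_{t-1},x_t)\mid\mathcal H_{t-1}\big].\end{aligned}$$
In addition, $\sum_{a\in A^-}\mathbb E_oW_a\le\mathbb E_oU$. Summing over $t$ and using (6),
$$\sum_{a\in A^-}\Big(v_a+\frac1\epsilon\Big)\epsilon^2\,\mathbb E_oW_a\le2\epsilon\,\mathbb E_oU+4\lambda\,\mathbb E_oM\le32R_0\le\frac{F_\epsilon(A,o)}3\le\sum_{a\in A^-}\Big(v_a+\frac1\epsilon\Big).$$
The last inequality uses Lemma A.7 and $|A|\le2|A^-|$. Hence some $a\in A^-$ has $\epsilon^2\mathbb E_oW_a\le1$. Fix this $a$.

*Step 2: the attack.* On $\mu_a$, the adversary plays $c_t=-\phi_a$ in each round $t\ge2$ with $p_t(a)>\theta$, as long as its budget allows. Otherwise it plays $c_t=0$. This rule uses only the past, so the adversary is weak. Let $\mathbb P_a$ be the resulting law, and let $\mathbb P_a^\infty$ be the law under the same rule with no budget limit.

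Let $E=\{\epsilon^2W_a\le8\}$. By Markov's inequality, $\mathbb P_o(E)\ge7/8$. If $\theta=1$, there are no attacks. Otherwise, on $E$ the rule calls for at most $W_a/\theta\le8C/\epsilon$ attacks, each costing $\epsilon/8$. So the budget never binds along a history in $E$, and $\mathbb P_a$ and $\mathbb P_a^\infty$ agree on subsets of $E$.

*Step 3: change of measure.* The reward laws under $\mathbb P_o$ and $\mathbb P_a^\infty$ differ only at unattacked pulls in $B_a$, where the means differ by at most $\epsilon/8$. The usual chain rule for relative entropy [3, 14] gives
$$\mathrm{KL}(\mathbb P_o\,\|\,\mathbb P_a^\infty)\le\frac{\epsilon^2}{128}\big(1+\mathbb E_oW_a\big)\le\frac1{64}.$$
By Pinsker's inequality, the total variation distance is less than $1/8$.

If $\mathbb E_oU\ge T/4$, the expected regret on $\mu_o$ is at least $\epsilon T/64$. Otherwise $\mathbb P_o(U\le T/2)\ge1/2$, and
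$$\mathbb P_a(U\le T/2)\ge\mathbb P_a^\infty\big(\{U\le T/2\}\cap E\big)\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14.$$
The expected regret on $\mu_a$ is then at least $\frac14\cdot\frac T2\cdot\frac\epsilon{16}$. ∎

**Lemma A.9.** *On the cube, with $0<z\le d$, there is $\kappa=\kappa(d,z)>0$ with the following property. For all $R\ge1$ and $C,\lambda\ge0$, the scale $\epsilon=\kappa e_z(R,C)$ admits a rooted $\epsilon$-packing $(A,o)$ with $|A|\ge2$ and $F_\epsilon(A,o)>R$. Moreover, every reward function with $\Delta\ge D(\cdot,A)/2$ lies in the cube class.*

*Proof.* Let $\beta=2^{-d/z}\le1/2$, and consider the finite Cantor sets
$$\Lambda_k=\Big\{(1-\beta)\sum_{j=0}^{k-1}\omega_j\beta^j:\ \omega_j\in\{0,1\}^d\Big\}.$$
In any coordinate, distinct digit sequences give values at least $(1-\beta)\beta^{k-1}\ge\beta^k$ apart. Hence $|\Lambda_k|=2^{dk}=\beta^{-zk}$. For $j\le k$, each point of $\Lambda_k$ is within $\beta^j$ of its truncation in $\Lambda_j$.

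We claim that a ball of radius $r\in[\beta^k,1]$ contains at most $10^dr^z|\Lambda_k|$ points of $\Lambda_k$. Choose $j\le k$ with $\beta^{j+1}<r\le\beta^j$. The truncations of these points lie in a ball of radius $2\beta^j$, so there are at most $5^d$ of them. Each accounts for a fraction $\beta^{zj}\le2^dr^z$ of $\Lambda_k$. This proves the claim.

Take $\kappa<\beta/2$, so that $\epsilon<\beta$. Let $k\ge1$ be the largest index with $\beta^k>\epsilon$, and let $A=\Lambda_k$ with any root. This is an $\epsilon$-packing with $|A|\ge\max\{2,2^{-d}\epsilon^{-z}\}$.

Suppose that $F_\epsilon(A,o)\le R$, with minimizer $H$. The term $|A|/\epsilon$ gives $\epsilon=\Omega(R^{-1/(z+1)})$. If $C>0$, we also have $|H|\le1+R/C\le2\rho^{-z}$. Put $r=(4\cdot10^d)^{-1/z}\rho$ and distinguish two cases.

- If $r<\beta^k$, then $\epsilon\ge\beta^{k+1}>\beta r=\Omega(\rho)$.
- If $r\ge\beta^k$, the balls of radius $r$ around $H$ contain at most half of $A$. Then $R\ge\lambda\epsilon^{-2}r|A|/2$, and so $\epsilon=\Omega\big((\lambda\rho/R)^{1/(z+2)}\big)$.

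If $C=0$, then $\rho=0$ and the first bound suffices. In every case $\epsilon\ge c\,e_z(R,C)$, where $c=c(d,z)>0$ does not depend on $\kappa$. Choosing $\kappa<c$ gives a contradiction.

Finally, let $s\in(0,1]$, and let $j$ be the least index with $\beta^j\le s$. Every point of $A$ lies within $s$ of $\Lambda_{\min(j,k)}$, which has at most $2^ds^{-z}$ points. If $\Delta\ge D(\cdot,A)/2$, the balls of radius $3s$ around these points cover $\{\Delta\le s\}$. Each is covered by $48^d$ balls of radius $s/16$. ∎

#### A.4.2 Proof of Theorem 4.2

(a) Suppose $F_\epsilon(A,o)>R$. If $|A|=1$, then $1/\epsilon>R\ge1$, and we may replace $A$ by two points at distance $1$. Lemma A.8 gives expected regret at least $\epsilon T/128$. Take the supremum over such $\epsilon$.

(b) Apply Lemma A.8 to the packing of Lemma A.9. All the instances involved lie in the cube class.

(c) Let $D(u,u')=1$, and consider the reward functions $1-D(\cdot,u)$ and $1-D(\cdot,u')$. On the cube, their zooming numbers are at most $16^d$, so both lie in the cube class. The adversary plays $c_t=-\mu$ in the first $\lfloor C\rfloor$ rounds. The actions in these rounds have the same law on both instances, and the two gaps of any arm sum to at least $1$. Hence one of the two expected regrets is at least $\lfloor C\rfloor/2\ge C/4$. ∎

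### A.5 Analysis of the Rates

#### A.5.1 Proof of Lemma 3.1

For $s\in(0,1]$, an $s$-packing inside $\{\Delta\le8s\}$ has at most $\alpha s^{-z}$ points. Indeed, the zooming cover at scale $\min(8s,1)$ uses balls of radius at most $s/2$, and each contains at most one point of the packing.

Let $(A,o)$ be a near-optimal rooted $\epsilon$-packing, so that $|A|-1\le\alpha\epsilon^{-z}$. Put $r=\min\{1,(3\alpha C/R)^{1/z}\}=O(\rho)$, and let $H$ be a maximal $r$-packing of $A$ containing $o$.

We have $C(|H|-1)\le R/3$. This is trivial if $C=0$ or $r=1$. Otherwise it follows from the packing bound for $H\setminus\{o\}$ with $s=\max(r,\epsilon)$. Also $K_\epsilon(A,H)\le\alpha\lambda r\epsilon^{-z-2}$, and $K_\epsilon(A,H)=0$ if $r\le\epsilon$.

Therefore $F_\epsilon(A,o)>R$ implies one of the following:

- $(1+\alpha)\epsilon^{-z-1}>R/3$;
- $\epsilon<r$ and $\alpha\lambda r\epsilon^{-z-2}>R/3$.

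Either one gives $\epsilon=O(e_z(R,C))$. ∎

#### A.5.2 Proof of Corollary 4.3

The general upper bound is Theorem 4.1 with $\delta=1/T$. The failure event adds at most $1+\lambda\le2C$ to the expected cost.

For the lower bound, let an algorithm have worst-case expected cost $V'$. Theorem 4.2(c) gives $C\le4V'$. A budget of $C$ allows the adversary to do nothing, so Theorem 4.2(a) applies with $R=96V'\ge C$. It gives $T\epsilon_{\mathcal X}(R,C)\le128V'$. Hence $V\le(4+96+128)V'$.

For $R\ge C$ we have $\rho=(C/R)^{1/z}$, and
$$\begin{aligned}R\ge TR^{-\frac1{z+1}}&\iff R\ge T^{\frac{z+1}{z+2}},\\ R\ge T\rho&\iff R^{z+1}\ge CT^z,\\ R\ge T(\lambda\rho/R)^{\frac1{z+2}}&\iff R^{z^2+3z+1}\ge\lambda^zC\,T^{z(z+2)}.\end{aligned}$$
If $R$ equals the expression (1), then $Te_z(R,C)\le2R$. Theorem 4.1 and Lemma 3.1 give the upper bound in (1).

On the cube class, Theorem 4.2(b) and (c) with $R=96V'$ give $R\ge C$ and $R=\Omega(Te_z(R,C))$. The same equivalences, with $T$ replaced by a constant multiple of $T$, give the lower bound in (1). ∎

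#### A.5.3 Proof of Corollary 5.2

(a) Theorem 4.2 gives $T\epsilon_{\mathcal X}(R,C)\le128V_\pi(C)$ and $C\le\max\{1,4V_\pi(C)\}$. Substitute these into Theorem 5.1. The failure event adds at most $2$ to the expected cost.

(b) The upper bound follows from Theorem 5.1 and Lemma 3.1, since $TR^{-1/(z+1)}\le R$. For the lower bound, apply Theorem 4.2(b) and (c) with $96R$ in place of $R$, and note that $e_z(96R,C)=\Omega(e_z(R,C))$. Since $\lambda\le1$,
$$(\lambda\rho/R)^{\frac1{z+2}}\le\rho^{\frac1{z+2}}\big(R^{-\frac1{z+1}}\big)^{\frac{z+1}{z+2}}\le\max\big\{\rho,\ R^{-\frac1{z+1}}\big\}.$$
It follows that $e_z(R,C)\ge(\lambda\rho/R)^{1/(z+2)}$, which completes the proof. ∎
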